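# The price of noise for fixed-step first-order methods

Claude

*Autonomous unpublished manuscript*

## Abstract

On Lipschitz convex functions, stochastic gradient descent with standard step sizes has the same worst-case rate with noisy subgradients as with exact ones. We determine what happens for an arbitrary *fixed-step* method, whose queries and output are prescribed linear combinations of past information. For unconstrained problems and $T$ oracle calls, unbiased noise of relative size $\sigma\le1$ multiplies the worst-case error by at most $1+O(T\sigma)$, whatever the coefficients. This is tight, even among methods with the optimal noiseless rate. In particular, a method can have error $O(1/\sqrt T)$ without noise and $\Omega(\sqrt T)$ with it.

The noiseless worst case therefore cannot stand in for the noisy one, so we compute the latter directly. For every fixed-step method, the worst-case expected error is *exactly* the value of a semidefinite program of size polynomial in $T$. This holds for non-smooth and smooth convex problems, with or without projections. The exact formulations known to us have exponential size.

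## 1 Introduction

Noise and non-smoothness are commonly viewed as the same obstacle to first-order optimization (see, for example, [4, Section 12]). On Lipschitz convex functions in high dimension, the optimal error after $T$ oracle calls is $\Theta(1/\sqrt T)$ for both exact and stochastic subgradients [12].

Harvey, Liaw, Plan and Randhawa [9] showed that the agreement extends to the finer behaviour of stochastic gradient descent (SGD). Shamir and Zhang [15] had bounded the expected error of its final iterate by $O(\log(T)/\sqrt T)$, and [9] matched this bound with an example that has no noise at all. Zamani and Glineur [20] later found the exact noiseless error for constant steps. In *fixed* dimension, Beretta et al. [1, 2] showed that noise can cost the final iterate a logarithmic factor. In unrestricted dimension, the analysis of [9] is tight because a noiseless lower bound meets a noisy upper bound.

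This raises two questions.

1. Do the two worst cases agree for every method built from linear steps, including all forms of momentum, averaging and extrapolation?
2. If they do not, how can the noisy worst case be found?

We answer both. The largest possible ratio of the two worst cases is $\Theta(1+T\sigma)$, where $\sigma\le 1$ is the noise level divided by the Lipschitz constant. So noise of relative size $1/T$ costs only a constant factor for *every* fixed-step method, however large or ill-conditioned its coefficients. No larger order of noise has this property.

Without noise, the worst case of a fixed-step method is the value of a small semidefinite program (SDP). This is the performance estimation approach of Drori and Teboulle [7], made exact by Taylor, Hendrickx and Glineur [18, 19]. With noise, a method has a whole tree of possible trajectories, and one convex function must be consistent with all of them. Taylor and Bach [17] obtain tractable upper bounds from potential functions. Rubbens, Colla and Hendrickx [14] give relaxations whose matrix size is linear in $T$, and exact programs whose size is exponential in $T$. Exact bounds for particular methods are also known, such as those of Condat and Richtárik [6] for proximal SGD.

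We show that a program of polynomial size is always exact. It suffices to compare two runs that agree up to some time and continue independently. Every solution of the resulting inequalities can be turned into a function and an oracle.

## 2 Preliminaries

Norms are Euclidean, and $[T]=\{1,\dots,T\}$. A *problem* consists of a convex function $f:\mathbb R^d\to\mathbb R$ and a closed convex set $\mathcal X\ni0$, such that $f$ has a minimizer $x_*$ over $\mathcal X$ with $\|x_*\|\le D$. The dimension $d$ is finite but unrestricted.

**Oracles.** Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ be a filtration with $\mathcal F_0$ trivial. At the query $x_t$, an oracle of *noise level* $\sigma$ returns $\hat g_t=g_t+z_t$. Here $g_t\in\partial f(x_t)$ is $\mathcal F_{t-1}$-measurable, $z_t$ is $\mathcal F_t$-measurable, and
$$\mathbb E[z_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\|z_t\|^2\le\sigma^2 .$$
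The oracles in our lower bounds satisfy $\|z_t\|\le\sigma$ always. An oracle is *memoryless* if $\hat g_t=\mathcal G(x_t,\xi_t)$ for a fixed map $\mathcal G$ and i.i.d. seeds $\xi_t$.

**Methods.** A *fixed-step method* is given by arbitrary real numbers $a_{ts},h_{ts}$. It sets $x_1=y_1=0$ and, for $t=2,\dots,T+1$,
$$y_t=\sum_{s=1}^{t-1}(a_{ts}x_s-h_{ts}\hat g_s),\qquad x_t=\Pi_{\mathcal X}(y_t). \tag{1}$$
Its output is $x_{T+1}$. This covers projected SGD with any step sizes, dual averaging, heavy-ball momentum, Nesterov's unconstrained method, and any fixed average of the iterates. When $\mathcal X=\mathbb R^d$, we may take $a_{ts}=0$ by changing $h$.

For a given method and class of problems, define
$$\mathcal E(\sigma)=\sup\ \mathbb E\,[f(x_{T+1})-f(x_*)],$$
where the supremum is over problems in the class and oracles of noise level $\sigma$. Clearly $\mathcal E(\sigma)\ge\mathcal E(0)$.

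The *Lipschitz class* has $\mathcal X=\mathbb R^d$, $1$-Lipschitz $f$, and $D=1$. Other Lipschitz constants and radii reduce to this case by scaling.

**Pairwise classes.** A *record* $\mathsf r=(x,g,n,\varphi)$ consists of three vectors and a number. It *fits* $(f,\mathcal X)$ if $x\in\mathcal X$, $g\in\partial f(x)$, $\varphi=f(x)$, and $n$ lies in the normal cone of $\mathcal X$ at $x$.

A class of pairs $(f,\mathcal X)$ is *pairwise* if there is a finite list of expressions $q(\mathsf r,\mathsf r')$ with two properties:

- Each $q$ is an affine function of $\varphi,\varphi'$ and the inner products of the six vectors.
- A finite set of records fits some member of the class if and only if $q(\mathsf r,\mathsf r')\ge0$ for all $q$ and all ordered pairs of records, including equal ones.

To ensure integrability, we also require that the subgradients of each $f$ grow at most linearly.

The standard classes are pairwise [18, 19]. For $G$-Lipschitz convex functions, the inequalities are
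$$\varphi\ge\varphi'+\langle g',x-x'\rangle,\qquad \|g\|^2\le G^2 .$$
For $L$-smooth convex functions, the inequality is
$$\varphi\ge\varphi'+\langle g',x-x'\rangle+\tfrac1{2L}\|g-g'\|^2. \tag{2}$$
Adding $\frac\alpha2\|x\|^2$ to the functions in either class gives a strongly convex class, described by the same inequalities for $g-\alpha x$ and $\varphi-\frac\alpha2\|x\|^2$. For $\mathcal X=\mathbb R^d$ we add $\|n\|^2\le0$. For general $\mathcal X$ we instead add $\langle n',x-x'\rangle\le0$, and optionally a bound on $\|x-x'\|^2$ to limit the diameter.

## 3 Our Contributions

### 3.1 Upper bound on the price of noise

**Theorem 3.1.** *On the Lipschitz class, every fixed-step method with $T\ge1$ oracle calls satisfies*
$$\mathcal E(\sigma)\le(1+400\,T\sigma)\,\mathcal E(0)\qquad\text{for all }0\le\sigma\le1 .$$
*If the subgradients are instead perturbed by arbitrary, possibly biased, vectors of norm at most $\sigma$, then the error is at most $(1+17\,T\sigma)^2\,\mathcal E(0)$.*

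Non-smoothness is essential here. On smooth functions, a method can query one point twice and add a huge multiple of the difference of the answers to its output. This changes nothing without noise and is arbitrarily harmful with it.

### 3.2 Lower bounds

**Theorem 3.2.** *For every $T\ge6$ and $0<\sigma\le1$, there is a fixed-step method on the Lipschitz class with*
$$\mathcal E(0)=O(1/\sqrt T)\qquad\text{and}\qquad\mathcal E(\sigma)=\Omega(1+T\sigma)\cdot\mathcal E(0).$$
*When $T\sigma$ exceeds an absolute constant, its error is $\Omega(\sigma\sqrt T)$ with probability one for some problem and oracle.*

At a constant noise level, the full gap appears with the simplest possible noise.

**Theorem 3.3.** *For every $T\ge2$, there is a fixed-step method with $\mathcal E(0)=O(1/\sqrt T)$ on the Lipschitz class whose error is $\Omega(\sqrt T)$, with probability at least $1/8$, on a one-dimensional problem where the $z_t$ are independent uniform signs.*

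Both methods use coefficients $h_{ts}$ of both signs. We do not know the largest ratio among methods with $a_{ts}=0$ and $h_{ts}\ge0$.

### 3.3 The exact worst case

Fix a method and a pairwise class containing at least one problem. Introduce numbers $\varphi_*,\varphi_1,\dots,\varphi_{T+1}$ and the $3T+4$ symbols
$$x_*,\ g_*,\qquad x_t,\ g_t\quad(t\in[T+1]),\qquad z_t\quad(t\in[T]).$$
Each symbol $v$ stands for a list of vectors $v^0,\dots,v^T$. The component $v^j$ represents the part of $v$ that becomes known at time $j$.

Define $y_t$ componentwise by (1), with $\hat g_s=g_s+z_s$. Put $n_t=y_t-x_t$ and $n_*=-g_*$. This gives a formal record $\mathsf r_t$ for each $t\in I=\{*\}\cup[T+1]$. Write
$$\langle v,w\rangle_k=\sum_{j=0}^k\langle v^j,w^j\rangle .$$
Let $q_k(s,t)$ be the expression $q(\mathsf r_s,\mathsf r_t)$, with inner products *within* one argument evaluated by $\langle\cdot,\cdot\rangle_T$ and inner products *between* the two arguments evaluated by $\langle\cdot,\cdot\rangle_k$. This rule also applies when $s=t$.

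Let $\mathrm{SDP}(\sigma)$ be the supremum of $\varphi_{T+1}-\varphi_*$ subject to the following constraints.

1. *Timing.* We have $x_*^j=g_*^j=0$ for $j\ge1$, $\ x_t^j=g_t^j=0$ for $j\ge t$, and $z_t^j=0$ for $j\ne t$.
2. *Size.* We have $x_1^0=0$, $\ \|x_*^0\|^2\le D^2$, and $\|z_t^t\|^2\le\sigma^2$.
3. *Split constraints.* We have $q_k(s,t)\ge0$ for all $q$, all $s,t\in I$ and all $0\le k\le T$.

Everything is linear in $\varphi$ and in the Gram matrices of the components, one matrix for each $j$. So this is an SDP with $T+1$ blocks of order $3T+4$ and $O(T^3)$ linear constraints.

**Theorem 3.4.** *For every fixed-step method and every pairwise class,*
$$\mathcal E(\sigma)=\mathrm{SDP}(\sigma).$$
*Moreover:*

*(a) For every feasible solution of value $V$ and every $\delta>0$, there are a problem and an oracle with $\|z_t\|\le\sigma$ for which the error equals $V$ with probability at least $1-\delta$.*

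*(b) Suppose the class is unconstrained, $\sigma>0$, and $h_{t,t-1}\ne0$ for $2\le t\le T$. Then restricting to memoryless oracles does not change $\mathcal E(\sigma)$.*

Part (a) shows that bounded noise is exactly as harmful in expectation as noise of bounded variance. It also shows that no bound below $\mathcal E(\sigma)$ can be guaranteed with any fixed positive probability.

**Remark 3.5.** The problems we construct have dimension exponential in $T$. The theorem concerns the oracle model of Section 2. For oracles with more structure, such as gradients of sampled convex losses, it gives an upper bound.

## 4 Techniques

**Why the two worst cases can differ.** A convergence proof adds up inequalities $f(x_t)-f(x_s)\le\langle g_t,x_t-x_s\rangle$. If $x_s$ is the minimizer or an earlier iterate, replacing $g_t$ by $\hat g_t$ does not change the expectation. The argument of [15] uses only such comparisons. A noiseless proof may also compare with *later* iterates, which depend on $z_t$.

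Our lower bounds use these comparisons to keep a linear combination of subgradients small in every noiseless run. The method then restarts from that combination. The telescoping sums involved are related to those in the generalized power method [11] and in the period-two theorem for symmetric threshold networks [8].

**Upper bound.** By duality, a noiseless guarantee is certified by a flow on the iterates. Eliminating the iterates from last to first writes this certificate as a sum whose $t$-th term involves only the first $t$ steps. This is the LU factorization of an Eulerian Laplacian [5], and it parallels the factorization of multipliers by Zames and Falb [21].

One factor defines a random tree on the iterates. The effect of noise is a sum over its edges, which we divide into heavy and light edges in the sense of Sleator and Tarjan [16]. Orthogonality controls the heavy edges. The light edges are bounded in terms of the very quantity being estimated, much as in the "chicken and egg" argument of [9].

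**Exact worst case.** The split constraints are necessary because two runs that separate at time $k$ see the same function. For sufficiency, we give every node of a widely branching tree its own orthogonal subspace. Inner products between two trajectories then depend only on when they separate, so exponentially many interpolation conditions reduce to $O(T^3)$. Tree-shaped overlap patterns of this kind are familiar from spin glasses; see [10] for a use in algorithmic lower bounds.

## 5 Lower bounds on the price of noise

Both constructions end with a *restart from $v$*. This means making $k$ subgradient queries, starting at $v$ with step size $1/\sqrt k$, and returning the average of the $k$ query points. Unused oracle calls are ignored.

### 5.1 Independent noise in one dimension

*Proof of Theorem 3.3.* Let $k=\lfloor T/2\rfloor$. The method sets $x_{t+1}=\hat g_t-x_t$ for $t\in[k]$, and then restarts from $v=14x_{k+1}$.

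Without noise, $g_t=x_t+x_{t+1}$. Apply Fact A.1 to the cycle $1,\dots,k$. Since $x_1=0$,
$$0\le\sum_{t=2}^k\langle g_t-g_{t-1},x_t\rangle=\sum_{t=2}^k\langle x_{t+1}-x_{t-1},x_t\rangle=\langle x_{k+1},x_k\rangle .$$
Hence $\|x_{k+1}\|\le\|x_k+x_{k+1}\|=\|g_k\|\le1$. Fact A.2 now gives $\mathcal E(0)=O(1/\sqrt k)$.

Next take $f(x)=\max\{0,|x|-4\sqrt k\}$, and let the oracle add independent signs to the least-norm subgradient. Until it leaves $[-4\sqrt k,4\sqrt k]$, the sequence $(-1)^tx_t$ agrees with a simple random walk.

By Kolmogorov's inequality, this walk leaves the interval within $k$ steps with probability at most $1/16$. By the Paley–Zygmund inequality, its absolute value after $k$ steps is at least $\sqrt k/2$ with probability at least $3/16$. Thus $|v|\ge7\sqrt k$ with probability at least $1/8$. The restart moves a total distance of at most $2\sqrt k$, so on this event the error is at least $\sqrt k$. ∎

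### 5.2 All noise levels

We now prove Theorem 3.2. Put
$$k=\lfloor T/3\rfloor,\qquad\gamma=\sigma/4,\qquad c=\sqrt{\gamma/(10k)} .$$
With $\hat g_{-1}=\hat g_0=0$, the method queries
$$x_t=\gamma\hat g_{t-2}-\hat g_{t-1}\qquad(t\in[2k]).$$
It then restarts from
$$v=c\sum_{i=2}^k(-1)^i(\hat g_{2i}-\hat g_{2i-2}).$$

**Claim 5.1.** *Without noise, $\|v\|\le1$. Consequently $\mathcal E(0)\le5/(2\sqrt k)$.*

*Proof.* Apply Fact A.1 to the cycle of odd indices and the cycle of even indices in $[2k]$. The closing terms are $\langle g_1-g_{2k-1},x_1\rangle=0$ and $\langle g_2-g_{2k},x_2\rangle\le2$. Therefore
$$\sum_{t=3}^{2k}\langle g_t-g_{t-2},x_t\rangle\ge-2 .$$
The $t$-th summand equals
$$\frac\gamma2\Big(\|g_t\|^2-\|g_{t-2}\|^2-\|g_t-g_{t-2}\|^2\Big)-\langle g_t,g_{t-1}\rangle+\langle g_{t-1},g_{t-2}\rangle .$$
Telescoping gives $\frac\gamma2\sum_{t=3}^{2k}\|g_t-g_{t-2}\|^2\le4+\gamma\le5$. By Cauchy–Schwarz, $\|v\|\le c\sqrt{10k/\gamma}=1$. Fact A.2 completes the proof. ∎

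Let $\ell=c(k-1)/4$, so that $\ell^2\ge\sigma k/2560$. If $\ell<4$, then $T\sigma=O(1)$ and the theorem follows from $\mathcal E(\sigma)\ge\mathcal E(0)$. Assume from now on that $\ell\ge4$.

**The function.** Work in $\mathbb R^{k+1}$ with orthonormal basis $e_0,\dots,e_k$. Let $\beta_i=2$ for even $i$ and $\beta_i=3$ for odd $i$. Put $\theta=\ell/(2\sqrt k)\le1$, and define
$$p_{i,\pm}=\tfrac14(\beta_ie_0\pm e_i),\qquad f(x)=\max\Big\{0,\ -\theta(\langle e_0,x\rangle+1),\ \max_{i\in[k],\,\pm}\langle p_{i,\pm},x\rangle\Big\}.$$
The inner product of any two of the vectors $p_{i,\pm}$, equal or not, lies in $[3/16,10/16]$. So $f$ is $1$-Lipschitz. It is minimized at $0$, with value $0$.

**The oracle.** Let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs, with $\varepsilon_i$ drawn at step $2i-1$. Write $p_i=p_{i,\varepsilon_i}$ and $p_0=0$. The oracle returns
$$\hat g_{2i-1}=-\sigma\varepsilon_ie_i,\qquad\hat g_{2i}=p_i .$$
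During the restart it returns exact subgradients.

**Claim 5.2.** *We have $0\in\partial f(x_{2i-1})$ and $p_i\in\partial f(x_{2i})$. Hence the oracle is valid, with $\|z_t\|\le\sigma$.*

*Proof.* The claim is clear at $x_1=0$. For $i\ge2$,
$$x_{2i-1}=-\gamma\sigma\varepsilon_{i-1}e_{i-1}-p_{i-1}.$$
Thus $\langle p_{j,\pm},x_{2i-1}\rangle\le\gamma\sigma/4-3/16<0$ for all $j$. Also $\langle e_0,x_{2i-1}\rangle\ge-3/4$. So the zero piece attains the maximum.

Next, $x_{2i}=\gamma p_{i-1}+\sigma\varepsilon_ie_i$. The piece $p_i$ has value at least $\sigma/4$ there. Every other piece has value at most $\gamma=\sigma/4$. ∎

**The restart.** Each summand in $v$ contributes $-c/4$ to the $e_0$-coordinate, so $\langle e_0,v\rangle=-\ell$. Every other coordinate of $v$ has absolute value at most $c/2$.

Consider a point whose $e_0$-coordinate is at most $-\ell/2$ and whose other coordinates agree with those of $v$. There, every piece $p_{i,\pm}$ has value at most $\frac14(-\ell+c/2)<0$. The middle piece has value at least $\theta(\ell/2-1)\ge\theta\ell/4$. So the gradient is $-\theta e_0$.

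In $k$ steps, this gradient raises the $e_0$-coordinate by $\theta\sqrt k=\ell/2$. Hence all query points of the restart are of the above form, and so is their average. The error is therefore always at least
$$\frac{\theta\ell}4=\frac{\ell^2}{8\sqrt k}=\Omega(\sigma\sqrt T).$$
Together with Claim 5.1, this proves Theorem 3.2. ∎

## 6 Upper bound on the price of noise

We turn to Theorem 3.1. Put $N=T+1$ and fix any $\epsilon>\mathcal E(0)$. In this section the minimizer has index $0$, so $x_0=x_*$ and $g_0=0$.

For non-negative weights $\lambda_{ts}$ on the arcs $t\to s$ of the complete directed graph on $\{0,\dots,N\}$, write
$$L_\lambda(v,x)=\sum_{t,s}\lambda_{ts}\langle v_t,x_t-x_s\rangle .$$
A *circulation* has equal inflow and outflow at every vertex. A *unit flow from $N$ to $0$* has net outflow $1$ at $N$, $-1$ at $0$, and $0$ elsewhere. The next two lemmas are proved in Appendix B.

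**Lemma 6.1 (Certificate).** *There are a unit flow $\lambda$ from $N$ to $0$ and numbers $\tau_0,\dots,\tau_N\ge0$ with sum $\epsilon$ such that the following holds. For any vectors $x_0,v_1,\dots,v_N$ in a Hilbert space, if $v_0=0$ and $x_t=-\sum_{s=1}^{t-1}h_{ts}v_s$ for $t\in[N]$, then*
$$L_\lambda(v,x)\le\tau_0\|x_0\|^2+\sum_{t=1}^N\tau_t\|v_t\|^2. \tag{3}$$

Add weight $1$ to the arc $0\to N$ to obtain a circulation $\lambda^N$. This does not change $L_\lambda(v,x)$ when $v_0=0$.

**Lemma 6.2 (Elimination).** *There are numbers $\alpha_t\ge0$, probability vectors $(P_{ts})_{0\le s<t}$ and $(P'_{ts})_{0\le s<t}$, and circulations $\lambda^k$ on $\{0,\dots,k\}$ for $k<N$, such that for all $v,x$ and $0\le k\le N$,*
$$L_{\lambda^k}(v,x)=\sum_{t=1}^k\Big\langle v_t-\sum_{s<t}P_{ts}v_s,\ Y_t\Big\rangle,\qquad Y_t=\alpha_t\Big(x_t-\sum_{s<t}P'_{ts}x_s\Big). \tag{4}$$

### 6.1 A self-bounding inequality

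**A random tree.** Let each $t\in[N]$ independently choose a parent $\operatorname{par}(t)<t$ with distribution $P_{t\cdot}$. This gives a tree rooted at $0$. Let $\pi_{rt}$ be the probability that $r$ belongs to the subtree of $t$, which includes $t$ itself.

**A change of variables.** In the setting of Lemma 6.1, put
$$w_0=x_0,\qquad w_t=v_t-\sum_{s<t}P_{ts}v_s\quad(t\in[N]).$$
This change is invertible: by induction, $v_r=\sum_{t=1}^r\pi_{rt}w_t$. The vector $Y_t$ is a linear combination of $x_0,v_1,\dots,v_{t-1}$. Hence
$$Y_t=\sum_{r<t}C_{tr}w_r$$
for a fixed strictly lower triangular matrix $C$ indexed by $\{0,\dots,N\}$.

The right side of (3) equals $\sum_{t,r}R_{tr}\langle w_t,w_r\rangle$ for a fixed matrix $R\succeq0$. By (4), the left side equals $\sum_t\langle w_t,Y_t\rangle$. Since the $w_t$ are arbitrary, (3) says that
$$Q:=R-\tfrac12(C+C^{\mathsf T})\succeq0 .$$
Because $C$ has zero diagonal, $Q$ and $R$ have the same diagonal. Write $\rho_t^2=Q_{tt}=R_{tt}$. Then
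$$\rho_0^2=\tau_0\le\epsilon,\qquad\rho_t^2=\sum_{r\ge t}\tau_r\pi_{rt}^2\le\epsilon\quad(t\ge1). \tag{5}$$
For $r<t$, positive semidefiniteness gives
$$C_{tr}=2(R_{tr}-Q_{tr}),\qquad |C_{tr}|\le4\rho_t\rho_r\le4\rho_t\sqrt\epsilon. \tag{6}$$
These bounds do not involve the coefficients of the method.

**The noisy run.** Now fix a problem and an oracle. For the rest of this section, norms and inner products of random vectors are those of $L^2$, so they include an expectation.

Let $g_N$ be the least-norm subgradient at $x_N$. Set $z_0=z_N=0$ and take $v_t=\hat g_t=g_t+z_t$. Let $\Gamma\ge1$ be an upper bound on all $\|\hat g_t\|$, and define
$$Z=\sum_{t=1}^N\Big|\Big\langle z_t-\sum_{s<t}P_{ts}z_s,\ Y_t\Big\rangle\Big|,\qquad S=\Gamma^2\epsilon+Z .$$
Both are finite. The next lemma does not use unbiasedness.

**Lemma 6.3.** *The expected error is at most $S$, and $\|Y_t\|\le4\rho_t\sqrt S$ for every $t\in[N]$.*

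*Proof.* Write $R[k]=\sum_{t,r\le k}R_{tr}\langle w_t,w_r\rangle$, and define $Q[k]$ in the same way.

Setting $w_t=0$ for $t>k$ corresponds to the vectors $v'_t=\hat g_t$ for $t\le k$ and $v'_t=\sum_{s<t}P_{ts}v'_s$ for $t>k$. By induction, all of them have norm at most $\Gamma$. Since $R[k]$ is the right side of (3) for these vectors, $R[k]\le\Gamma^2\epsilon$.

Substituting $g=\hat g-z$ in (4) gives
$$L_{\lambda^k}(g,x)\le\sum_{t=1}^k\langle w_t,Y_t\rangle+Z=R[k]-Q[k]+Z\le S-Q[k].$$
By Fact A.1, the left side is non-negative. Hence $Q[k]\le S$ for every $k$. For $k=N$, the left side equals $L_\lambda(g,x)$, which is at least the expected error by the same fact. As $Q[N]\ge0$, the first assertion follows.

For a unit vector $e$, Cauchy–Schwarz for the positive semidefinite form $Q$ gives
$$\sum_{r<t}Q_{tr}\langle e,w_r\rangle\le\sqrt{Q_{tt}\,Q[t-1]}\le\rho_t\sqrt S .$$
Thus $\|\sum_{r<t}Q_{tr}w_r\|\le\rho_t\sqrt S$. The same holds for $R$. The second assertion now follows from (6). ∎

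### 6.2 Bounding the noise

For an unbiased oracle, $g_t$ and $z_t$ are orthogonal. So we may take $\Gamma^2=1+\sigma^2\le2$.

**Lemma 6.4.** *For an unbiased oracle, $Z\le12\,T\sigma\epsilon+16\,\sigma\sqrt{T\epsilon S}$.*

*Proof.* Since $Y_t$ is $\mathcal F_{t-1}$-measurable, $\langle z_t,Y_t\rangle=0$. Likewise $\langle z_s,w_r\rangle=0$ for $r<s$. Lemma 6.3 and (6) therefore give $|\langle z_s,Y_t\rangle|\le4\rho_t\kappa_{st}$ for $s<t$, where
$$\kappa_{st}=\min\Big\{\sigma\sqrt S,\ \ \sqrt\epsilon\sum_{r=s}^{t-1}|\langle z_s,w_r\rangle|\Big\}.$$
These are deterministic numbers, and $\kappa_{0t}=0$.

In the random tree, let the *mass* $\mu_t$ be the sum of $\tau_r$ over the subtree of $t$. For $t\ge1$, Jensen's inequality for the Euclidean norm and (5) give $\rho_t\le\mathbb E_{\rm tree}\sqrt{\mu_t}$. The mass $\mu_t$ depends only on the parents of vertices later than $t$, so it is independent of $\operatorname{par}(t)$. Hence
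$$Z\le4\sum_{t=1}^N\rho_t\sum_{s<t}P_{ts}\kappa_{st}\le4\,\mathbb E_{\rm tree}\sum_{t=1}^N\sqrt{\mu_t}\ \kappa_{\operatorname{par}(t),t}. \tag{7}$$
Fix a tree. Call $t$ *heavy* if $\mu_t>\mu_{\operatorname{par}(t)}/2$, and *light* otherwise.

*Heavy vertices.* For $r\in[T]$, let $H_r$ be the set of heavy $t$ with $1\le\operatorname{par}(t)\le r<t$. Every proper ancestor of such a vertex is at most $r$, so the vertices of $H_r$ have disjoint subtrees. Their masses sum to at most $\epsilon$. Their parents are distinct, because a vertex has at most one heavy child.

The $z_s$ are orthogonal and have norm at most $\sigma$. By Cauchy–Schwarz and Bessel's inequality,
$$\sum_{t\in H_r}\sqrt{\mu_t}\,|\langle z_{\operatorname{par}(t)},w_r\rangle|\le\sqrt\epsilon\,\sigma\|w_r\|\le3\sigma\sqrt\epsilon,$$
where we used $\|w_r\|\le2\Gamma<3$. Use the second bound in $\kappa$ and sum over $r$. The heavy vertices contribute at most $3T\sigma\epsilon$ to the last sum in (7).

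*Light vertices.* Fix $u>0$. If a light vertex has mass in $(u,2u]$, all its proper ancestors have mass greater than $2u$. So the light vertices with mass in $(u,2u]$ have disjoint subtrees, and there are at most $\epsilon/u$ of them.

Summing over $u,2u,4u,\dots$ shows that at most $2\epsilon/u$ light vertices have mass greater than $u$. The $j$-th largest light mass is therefore at most $2\epsilon/j$, and
$$\sum_{t\text{ light}}\sqrt{\mu_t}\le\sum_{j=1}^N\sqrt{2\epsilon/j}\le2\sqrt{2\epsilon N}\le4\sqrt{T\epsilon}.$$
By the first bound in $\kappa$, the light vertices contribute at most $4\sigma\sqrt{T\epsilon S}$. Substituting both contributions in (7) proves the lemma. ∎

*Proof of Theorem 3.1.* Put $s=\sqrt{S/\epsilon}$. We use the fact that $s^2\le A+Bs$, with $A,B\ge0$, implies $s\le\sqrt A+B$.

For an unbiased oracle, Lemma 6.4 gives $s^2\le1+13T\sigma+16\sigma\sqrt T\,s$. Therefore
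$$s^2\le\big(\sqrt{1+13T\sigma}+16\sigma\sqrt T\big)^2\le1+\big(13+32\sqrt{14}+256\big)T\sigma\le1+400\,T\sigma .$$

For arbitrary perturbations of norm at most $\sigma$, take $\Gamma=1+\sigma$. Lemma 6.3 gives $Z\le N\cdot2\sigma\cdot4\sqrt{\epsilon S}\le16T\sigma\sqrt{\epsilon S}$. Hence $s\le1+17T\sigma$.

In both cases, Lemma 6.3 bounds the error by $s^2\epsilon$. Letting $\epsilon$ decrease to $\mathcal E(0)$ completes the proof. ∎

## 7 The exact worst case

This section proves Theorem 3.4.

### 7.1 From an oracle to a feasible solution

Fix a problem and an oracle. Choose $g_*\in\partial f(x_*)$ with $-g_*$ normal to $\mathcal X$ at $x_*$, and let $g_{T+1}$ be the least-norm subgradient at the output. The vector $n_t=y_t-x_t$ is normal to $\mathcal X$ at $x_t$. So every record of the run fits $(f,\mathcal X)$. Linear growth of the subgradients implies, by induction, that all vectors are square integrable and all values are integrable.

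Set $\varphi_t=\mathbb Ef(x_t)$. For each symbol $v$, take the components
$$v^0=\mathbb Ev,\qquad v^j=\mathbb E[v\mid\mathcal F_j]-\mathbb E[v\mid\mathcal F_{j-1}]\quad(j\in[T]),$$
and form their Gram matrices in $L^2$. The timing and size constraints follow from the definitions in Section 2.

Fix $k$, and take two copies of the run that are conditionally independent and identically distributed given $\mathcal F_k$. Mark the second copy with a prime. By orthogonality of martingale increments,
$$\mathbb E\langle v,w\rangle=\mathbb E\langle v',w'\rangle=\langle v,w\rangle_T,$$
$$\mathbb E\langle v,w'\rangle=\mathbb E\big\langle\mathbb E[v\mid\mathcal F_k],\,\mathbb E[w\mid\mathcal F_k]\big\rangle=\langle v,w\rangle_k .$$
The records of both copies fit the same problem, so $q(\mathsf r_s,\mathsf r'_t)\ge0$ almost surely. Taking expectations gives $q_k(s,t)\ge0$.

The solution is therefore feasible, and its value is the expected error. Hence $\mathcal E(\sigma)\le\mathrm{SDP}(\sigma)$.

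### 7.2 From a feasible solution to an oracle

Fix a feasible solution of value $V$, and realize its components as vectors in $\mathbb R^{3T+4}$.

**The problem.** Let $m$ be a positive integer. Take orthonormal vectors $e_u$, one for each word $u$ of length at most $T$ over the alphabet $[m]$. For $\omega\in[m]^T$, let $\omega|j$ be its prefix of length $j$. For each symbol $v$, and each linear combination of symbols, define
$$v(\omega)=\sum_{j=0}^Tv^j\otimes e_{\omega|j}.$$
If the longest common prefix of $\omega$ and $\omega'$ has length $k$, then
$$\langle v(\omega),w(\omega')\rangle=\langle v,w\rangle_k .$$
Consequently the records $\mathsf r_t(\omega)=(x_t(\omega),g_t(\omega),n_t(\omega),\varphi_t)$ satisfy
$$q\big(\mathsf r_s(\omega),\mathsf r_t(\omega')\big)=q_k(s,t)\ge0 .$$
Since the class is pairwise, a single pair $(f,\mathcal X)$ fits all these records.

The record $\mathsf r_*$ does not depend on $\omega$. Since $n_*=-g_*$, its point minimizes $f$ over $\mathcal X$. The size constraints give $\|x_*\|\le D$ and $0=x_1(\omega)\in\mathcal X$. Thus $(f,\mathcal X)$ is a problem in the class, and $V\ge0$.

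**The oracle.** By the timing constraints, $\mathsf r_t(\omega)$ depends only on $u=\omega|(t-1)$, so we may write $x_t(u)$ and $g_t(u)$. The oracle maintains a word $u$, initially empty. Put $p=1/(1+\sqrt m)$. At step $t$ it returns $g_t(u)$ plus noise chosen as follows.

- For each $i\in[m]$, with probability $(1-p)/m$, the noise is $z_t^t\otimes e_{ui}$ and the word becomes $ui$.
- With probability $p$, the noise is $-z_t^t\otimes m^{-1/2}\sum_{i=1}^me_{ui}$. The oracle then *quits*, and returns least-norm subgradients without noise from then on.

Every outcome has norm $\|z_t^t\|\le\sigma$. The mean is zero because $(1-p)/m=p/\sqrt m$.

**The iterates.** We claim that, until the oracle quits, the method's $t$-th point is $x_t(u)$. This holds for $t=1$. Suppose it holds at all earlier steps. By linearity, (1) produces $y_t(u)=x_t(u)+n_t(u)$. Since $n_t(u)$ is normal to $\mathcal X$ at $x_t(u)$, the projection of this point is $x_t(u)$. This proves the claim. In particular, $g_t(u)$ is a subgradient at the actual query, so the oracle is valid.

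With probability at least $1-Tp$ the oracle never quits, and the error is then exactly $\varphi_{T+1}-\varphi_*=V$. Taking $m\ge(T/\delta)^2$ proves (a). Errors are non-negative, so $\mathcal E(\sigma)\ge(1-Tp)V$. Letting $m\to\infty$ and taking the supremum over $V$ gives $\mathcal E(\sigma)\ge\mathrm{SDP}(\sigma)$.

**Removing memory.** Assume the hypotheses of (b). Applying Section 7.1 to any problem with independent sign noise of size $\sigma$ gives a feasible solution with every $z_t^t\ne0$. Mix its Gram matrices and values into the given solution with a small positive weight. We may thus assume that every $z_t^t\neq0$, at an arbitrarily small loss in $V$.

Since $n_t=0$, the timing constraints give
$$x_t^{t-1}=-h_{t,t-1}z_{t-1}^{t-1}\ne0\qquad(2\le t\le T).$$
So $u$ is the unique longest word at which $x_t(u)$ has a non-zero component. As $x_1=0$, the query points $x_t(u)$ are distinct for distinct pairs $(t,u)$.

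Define a memoryless oracle that uses the distribution above at each point $x_t(u)$ with $t\le T$, and returns the least-norm subgradient elsewhere. It is valid at every point, and it agrees with the previous oracle until that oracle quits. This proves (b). ∎

## Appendix A. Standard results

**Fact A.1 (Cyclic monotonicity [13]).** *Let $g_t\in\partial f(x_t)$ for all $t$. Then $L_\lambda(g,x)\ge0$ for every circulation $\lambda$, and $L_\lambda(g,x)\ge f(x_N)-f(x_0)$ for every unit flow from $N$ to $0$. In particular, for a cycle $t_1,\dots,t_k$ with $t_0=t_k$,*
$$\sum_{i=1}^k\langle g_{t_i}-g_{t_{i-1}},x_{t_i}\rangle\ge0 .$$

This follows by summing $\langle g_t,x_t-x_s\rangle\ge f(x_t)-f(x_s)$ with weights $\lambda_{ts}$.

**Fact A.2 (See [3, Section 3.1]).** *Let $f$ be convex and $1$-Lipschitz with minimizer $x_*$. Run the exact subgradient method from $v$ with step size $1/\sqrt k$. The average of its first $k$ query points has error at most $(\|v-x_*\|^2+1)/(2\sqrt k)$.*

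## Appendix B. Omitted proofs from Section 6

*Proof of Lemma 6.1.* This is a form of performance estimation duality [7, 19]. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices of order $N+1$ with diagonal entries at most $1$. View $K\in\mathcal K$ as the Gram matrix of $(x_0,v_1,\dots,v_N)$. Give the arc $t\to s$ the cost $c_{ts}(K)=\langle v_t,x_t-x_s\rangle$, which is linear in $K$.

We claim that, for each $K$, the infimum of the cost over unit flows from $N$ to $0$ is at most $\mathcal E(0)$. If some cycle has negative cost, the infimum is $-\infty$.

Otherwise, let $\varphi_t$ be the shortest-path distance from $t$ to $0$. The triangle inequality gives $\varphi_s\ge\varphi_t+\langle v_t,x_s-x_t\rangle$ for all $s,t$. So the $1$-Lipschitz convex function
$$f(x)=\max_{0\le t\le N}\{\varphi_t+\langle v_t,x-x_t\rangle\}$$
satisfies $f(x_t)=\varphi_t$ and $v_t\in\partial f(x_t)$. Since $v_0=0$, the point $x_0$ is a minimizer, with value $0$. The points $x_1,\dots,x_N$ form a noiseless run on $f$. Hence $\varphi_N\le\mathcal E(0)$, which proves the claim.

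The cost is bilinear in $(\lambda,K)$, and $\mathcal K$ is compact. By the minimax theorem, one unit flow $\lambda$ has cost at most $\epsilon$ for all $K\in\mathcal K$. Write this cost as $\operatorname{tr}(AK)$ with $A$ symmetric.

The problem of maximizing $\operatorname{tr}(AK)$ over $\mathcal K$ is strictly feasible. SDP duality gives $\tau\ge0$ with $\operatorname{diag}(\tau)\succeq A$ and $\sum_t\tau_t\le\epsilon$. This is (3). Increase $\tau_0$ to make the sum equal to $\epsilon$. ∎

*Proof of Lemma 6.2.* We construct $\lambda^{k-1}$ from $\lambda^k$ for $k=N,\dots,1$. Discard loops, which contribute nothing. Let $\alpha_k$ be the outflow at $k$, which equals the inflow. If $\alpha_k=0$, delete $k$ and choose the two probability vectors arbitrarily. Otherwise set, for $t,s<k$,
$$P_{kt}=\lambda^k_{tk}/\alpha_k,\qquad P'_{ks}=\lambda^k_{ks}/\alpha_k,\qquad\lambda^{k-1}_{ts}=\lambda^k_{ts}+\alpha_kP_{kt}P'_{ks}.$$
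Inflows and outflows at the remaining vertices are unchanged, so $\lambda^{k-1}$ is a circulation.

Put $\bar v=\sum_tP_{kt}v_t$ and $\bar x=\sum_sP'_{ks}x_s$. The deleted arcs contributed
$$\alpha_k\langle v_k,x_k-\bar x\rangle+\alpha_k\sum_tP_{kt}\langle v_t,x_t-x_k\rangle,$$
and the added weights contribute $\alpha_k\sum_tP_{kt}\langle v_t,x_t-\bar x\rangle$. Therefore
$$L_{\lambda^k}(v,x)-L_{\lambda^{k-1}}(v,x)=\alpha_k\langle v_k-\bar v,x_k-\bar x\rangle .$$
Since $L_{\lambda^0}=0$, summing proves (4). ∎

## Appendix C. Necessity of the split constraints

Keeping only $k=T$ in the split constraints gives the relaxation that compares iterates of a single run. We show that it can overestimate $\mathcal E(\sigma)$ by a factor $\Omega(T)$.

Take the unconstrained $1$-smooth convex class with $D=0$ and $\sigma=1$. Let $T=4J$, $M=5J$ and $u_1=0$. In round $j\in[J]$, the method queries the four points $0$, $0$, $c_j$ and $c_j+u_j$, where $c_j=M\hat g_{4j-3}$. It then sets
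$$u_{j+1}=2(\hat g_{4j}-\hat g_{4j-1})-u_j+\hat g_{4j-2}.$$
The output is $Mu_{J+1}$.

**Claim C.1.** *We have $\mathcal E(1)\le9M^2J/2$, while the single-run relaxation has value at least $M^2J^2/4$.*

*Proof.* The vector $2(\nabla f(c_j+u_j)-\nabla f(c_j))-u_j$ is $\mathcal F_{4j-3}$-measurable. Adding (2) in both orders shows that its norm is at most $\|u_j\|$. Since $\nabla f(0)=0$, the rest of $u_{j+1}$ is $z_{4j-2}-2z_{4j-1}+2z_{4j}$. Thus $\mathbb E\|u_{j+1}\|^2\le\mathbb E\|u_j\|^2+9$. The first bound follows from $f(x)-f(0)\le\|x\|^2/2$.

For the relaxation, take orthonormal vectors $e'_1,e_1,\dots,e'_J,e_J$. Let $z_{4j-3}=e'_j$ and $z_{4j-2}=e_j$, and let all other noise be zero. Assign the directions $e'_j$ and $e_j$ to components $4j-3$ and $4j-2$, respectively.

At each recorded point $x$, put $\varphi=\|x\|^2/4$ and $g=(x+b)/2$, where $b=(j-1)e_j$ at step $4j$ and $b=0$ otherwise. Then $c_j=Me'_j$ and $u_{j+1}=je_j$, and the timing and size constraints hold. The slack in (2) is
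$$\tfrac18\|x-x'\|^2-\tfrac18\|b-b'\|^2-\tfrac14\langle b+b',x-x'\rangle .$$
It vanishes for coinciding points and for each pair $c_j,\ c_j+u_j$. All other pairs have $\|x-x'\|\ge5J$ and $\|b\|,\|b'\|\le J$, so their slack is positive. The value at the output is $M^2J^2/4$. ∎
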